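# A Pigeonhole Proof of Tight Solution Existence for Bipartite Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Svensson and Vorobyov proved that the linear slack system of a bipartite mean payoff game without 0-weight cycles has an integral tight solution with components of size $O(nW)$, where $n$ is the number of vertices and $W$ is the largest absolute value of the integer edge weights. We give a short self-contained proof: take any fixed point of a monotone map on a finite box, and cut its values at an empty interval. The proof uses no paths, cycles, or strategies, and it allows 0-weight cycles. A further short argument improves the bound to $nW$, which is optimal for even $n\ge4$.

## 1 Introduction

This paper simplifies the proof of the Tight Solution Existence theorem of Svensson and Vorobyov [12, Theorem 1] for bipartite *mean payoff games* (MPGs) [5, 7]. The theorem says that the polyhedron of such a game, in the absence of 0-weight cycles, contains a small integral point that exhibits the winning regions and strategies of both players. Recent preprints give quasipolynomial and strongly polynomial algorithms for MPGs (see [11, 4]). Our concern is the reason why this point exists, and we answer two questions.

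1. Can the theorem be proved without analyzing plays or paths in the game graph?
2. What is the best constant in its bound?

More precisely, we observe that the constraints of a tight solution only compare the two ends of an edge, and that an edge weight is at most $W$ in absolute value. Hence any gap wider than $W$ among the values of a feasible solution already separates the vertices as required. In a wide enough range, $n$ numbers must leave such a gap. The whole proof is in Section 4. Two supplements follow, and that proof needs neither. Section 5 answers the second question. Section 6 reproves the running time bound for the tightening phase of the algorithm in [12], for games without 0-weight cycles.

The original proof adds *retreat* edges and invokes the solution of the Longest Shortest Paths problem [1]. It then solves a reachability game on the acyclic graph of tight edges and estimates distances in four classes of vertices. Related potentials are constructed by iterative or recursive algorithms [7, 8, 9, 10], and by bounded monotone iteration for energy games [3].

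The simplest earlier argument we know, and the closest to ours, is the proposition "Winning partition from the wide box" of OpenAI [11, Section 2]. It removes 0-weight cycles and takes the fixed point of an operator clipped to a box. It then follows tight paths to the boundary to show that all values lie in two bands.

Our ingredients have precedents. The truncation expresses the retreat edges of [1, 12]. The iteration is the finite case of Tarski's theorem [13], used as in [3, 11]. Large gaps between potentials serve to split stochastic games in the pumping algorithm of Boros, Elbassioni, Gurvich, and Makino [2]. Our contribution is to apply the pigeonhole principle directly to the fixed point. This removes the path analysis of [11, 12], together with the hypothesis on cycles that it requires.

## 2 Preliminaries

An MPG is given by a finite digraph $G=(V,E)$, integer edge weights $w$, and a partition of $V$ into sets $V_{\max}$ and $V_{\min}$, owned by MAX and MIN. Every vertex has an outgoing edge. The owner of the current vertex chooses the next edge. MAX wants the long-run average weight to be large, and MIN wants it to be small.

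An *edge of* a vertex is an outgoing edge. A MAX *edge* is an edge of a MAX vertex, and likewise for MIN. The game is *bipartite* if the ends of every edge have different owners. Cycles are always simple. We write $n=|V|$ and $W=\max_{e\in E}|w(e)|$.

## 3 Slack Constraints for MPGs

Both definitions below come from [12].

**Definition 1 (Linear Slack Constraints).** The system $S_G$ has a variable $d(v)$ for each vertex, and a constraint for each edge $(v,u)$:

$$d(v)\ \ge\ w(v,u)+d(u)\qquad\text{if } v\in V_{\max},\tag{1}$$

$$d(v)\ \le\ w(v,u)+d(u)\qquad\text{if } v\in V_{\min}.\tag{2}$$

Each edge also has a nonnegative *slack* variable, equal to the larger side of its constraint minus the smaller. An edge is *tight* if its slack is zero. □

A solution is determined by its *potential* $d$, and it is integral whenever $d$ is. The *spread* of $d$ is $\max d-\min d$. Every slack is at most the spread plus $W$, and adding a constant to $d$ changes no slack.

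**Definition 2 (Tight Solution).** A solution of $S_G$ is *tight* if $V$ splits into two disjoint, possibly empty, sets $X$ and $N$ such that:

1. each MIN vertex of $X$ has a tight edge into $X$;
2. no MAX edge goes from $X$ to $N$;
3. each MAX vertex of $N$ has a tight edge into $N$;
4. no MIN edge goes from $N$ to $X$. □

Without 0-weight cycles, $N$ is the set of vertices of positive game value [12, Proposition 7]. This fact motivates the definition, but we do not use it. We apply the definition unchanged to games with 0-weight cycles.

## 4 Existence of Tight Solutions

**Theorem 1 (Tight Solution Existence).** *For every bipartite MPG $G$, with or without 0-weight cycles, $S_G$ has an integral tight solution with $-W\le d\le nW+1$ and all slacks at most $(n+2)W+1$.*

*Proof.* Let $M=(n-1)W+1$. Let $B$ be the finite set of integer vectors with entries in $[0,M+W]$ on $V_{\max}$ and in $[-W,M]$ on $V_{\min}$. Define

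$$
(Fd)(v)=\begin{cases}
\max\bigl\{0,\ \max_{(v,u)\in E}\,(w(v,u)+d(u))\bigr\}, & v\in V_{\max},\\[1mm]
\min\bigl\{M,\ \min_{(v,u)\in E}\,(w(v,u)+d(u))\bigr\}, & v\in V_{\min}.
\end{cases}
$$

The map $F$ is monotone, and it sends $B$ into $B$ because $G$ is bipartite. Its iterates from the least element of $B$ are therefore nondecreasing and reach a fixed point $d\in B$. The equation $d=Fd$ gives (1) and (2), and $d\in B$ gives the stated bounds.

One of the $n+1$ disjoint intervals $(t,t+W]$, for $t=-W,0,W,\dots,(n-1)W$, contains none of the $n$ numbers $d(v)$. For this $t$, the sets

$$X=\{v: d(v)\le t\},\qquad N=\{v: d(v)>t+W\}$$

partition $V$. A MIN vertex of $X$ has $d(v)<M$, and a MAX vertex of $N$ has $d(v)>0$. Since $d=Fd$, each of them has a tight edge. Finally:

- an edge $(v,u)$ from $X$ to $N$ has $d(v)\le t<w(v,u)+d(u)$, so it is neither tight nor, by (1), a MAX edge;
- an edge $(v,u)$ from $N$ to $X$ has $d(v)>t+W\ge w(v,u)+d(u)$, so it is neither tight nor, by (2), a MIN edge.

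All four conditions of Definition 2 follow. □

*Remark 1.* The proofs in [11, 12] first show that every value is close to the lower or the upper truncation level. This is where they need tight paths and the absence of 0-weight cycles. Our proof does not establish that statement, even implicitly. It works for every fixed point, and the statement can fail for fixed points: on a cycle of two edges of weight 0, every constant in $[0,M]$ is one.

*Remark 2.* Truncating each player on one side only is what makes feasibility immediate. Clipping all coordinates to a common interval $[0,D]$, as in [11], identifies the winners but need not give a solution of $S_G$. On a cycle of two edges of weight 1 it gives $(D,D)$, which violates (1).

## 5 Optimal Size of Tight Solutions

Once the partition is found, the gaps can be closed. This is a standard normalization of potentials; compare [6].

**Proposition 1.** *For every bipartite MPG $G$, $S_G$ has an integral tight solution with $0\le d\le(n-1)W$ and all slacks at most $nW$.*

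*Proof.* By Theorem 1 and a shift, there is an integral tight solution with $d\ge0$. Choose one that minimizes $\sum_v d(v)$. Then $\min d=0$.

Suppose two consecutive values $a<b$ of $d$ differ by more than $W$. Every edge between $\{d\le a\}$ and $\{d\ge b\}$ is then non-tight, so its slack is at least 1. Lowering all values $\ge b$ by 1 thus preserves feasibility, nonnegativity, and every tight edge. The new solution is tight with the same partition, contradicting minimality. Hence the spread is at most $(n-1)W$, and the slacks are at most $nW$. □

The following example shows that neither bound can be lowered.

**Proposition 2.** *For every even $n\ge4$ and integer $W\ge1$, there is a bipartite MPG without 0-weight cycles in which every tight solution has spread at least $(n-1)W$ and a slack of at least $nW$.*

*Proof.* Take vertices $v_1,\dots,v_n$, and let MAX own those of odd index. The edges $(v_1,v_2)$ and $(v_2,v_1)$ have weight $W$. The edges $(v_1,v_n)$ and $(v_{k+1},v_k)$, for $2\le k<n$, have weight $-W$. The only two cycles have weights $2W$ and $-(n-2)W$.

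Consider a tight solution. Each MIN vertex has just one edge, so no edge leaves $X$. The graph is strongly connected, so $X=V$ or $X=\emptyset$. In the first case $(v_2,v_1)$ is tight, and (1) gives $d(v_2)=W+d(v_1)\ge 2W+d(v_2)$, which is impossible.

Thus $N=V$. Now $d(v_{k+1})\le d(v_k)-W$ for all $1\le k<n$. This follows from (1) for $k=1$, from (2) for the other odd $k$, and from tightness for even $k$. Therefore $d(v_1)-d(v_n)\ge(n-1)W$, and the edge $(v_1,v_n)$ has slack at least $nW$. □

## 6 The Tightening Algorithm

For completeness we also derive the running time bound of [12, Theorem 2]. The counting follows Ohlmann's analysis [9] of the algorithm of [7], with a direct estimate in place of energy values. In this section $G$ is bipartite and has no 0-weight cycles. Tight edges then form an acyclic graph, since a cycle of tight edges would have weight zero.

**The Algorithm** of [12] is run here from any integral solution $d$ of $S_G$. Let $R$ be its spread.

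**Main Loop.** Let $X_0$ and $N_0$ consist of the MAX and the MIN vertices, respectively, that have no tight edge. If $X_0=\emptyset$, stop with $N=V$; if $N_0=\emptyset$, stop with $X=V$. In both cases $d$ is tight.

Otherwise, partition $V$ into $X$ and $N$ in reverse topological order of the tight edges. A MAX vertex goes to $N$ exactly when it has a tight edge into $N$. A MIN vertex goes to $X$ exactly when it has a tight edge into $X$. Thus $X_0\subseteq X$, $N_0\subseteq N$, and every other vertex has a tight edge inside its own part.

**Termination Test.** Call MAX edges from $X$ to $N$ and MIN edges from $N$ to $X$ *escaping*. By construction, none of them is tight. If there are none, Definition 2 holds, and the algorithm stops.

**Update.** Let $\delta\ge1$ be the least slack of an escaping edge. Add $\delta$ to $d$ on $N$, and repeat the Main Loop. Only escaping edges lose slack, so $d$ remains an integral solution. Tight edges inside a part stay tight, so $X_0$ and $N_0$ can only shrink.

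**Counting.** Suppose $k$ updates have been made and another is due. Some escaping edge joins $v\in X$ and $u\in N$. Whatever its direction, its constraint gives $d(u)\le d(v)+W$. Follow tight edges inside $X$ from $v$ to some $a\in X_0$, and inside $N$ from $u$ to some $b\in N_0$. These disjoint paths have at most $n-2$ edges in total, so

$$d(b)-d(a)\le(n-1)W.$$

In all earlier rounds, $a$ belonged to $X_0$ and $b$ to $N_0$. So $a$ was never raised and $b$ was raised every time, which gives $d(b)-d(a)\ge k-R$. Hence $k\le R+(n-1)W$. Each round takes linear time, and we have proved

**Theorem 2.** *Let $G$ be a bipartite MPG without 0-weight cycles. From an integral solution of spread $R$, the algorithm reaches a tight solution after at most $R+(n-1)W+1$ updates. Each round takes $O(|E|)$ arithmetic operations.* □

In [12] the starting point is found by linear programming. Every integral point of the bounded MPG-polytope of that paper has $R=O(nW)$, so tightening it takes $O(|E|\,nW)$ operations. This count excludes the linear program, which can be skipped. The potential equal to $W$ on $V_{\max}$ and to 0 on $V_{\min}$ is a solution, and it needs at most $nW+1$ updates.

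## 7 Conclusions

Small tight solutions of bipartite MPGs exist for two elementary reasons: a monotone map on a finite box has a fixed point, and $n$ numbers cannot meet $n+1$ disjoint intervals. Bipartiteness serves only to keep the map inside the box. Excluding 0-weight cycles matters for the tightening algorithm and for reading $N$ as the set of vertices of positive value, but it plays no part in existence.
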